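\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{Tight Privacy Accounting of Objective Perturbation\\ for Linear Learners and Beyond}
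\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objective perturbation is among the oldest differentially private learning algorithms, yet its privacy loss has been known only through upper bounds. This paper determines its worst-case privacy profile and R\'enyi privacy curve exactly for convex generalized linear models, at every noise level and regularization strength. For arbitrary smooth Lipschitz convex losses, we bound the R\'enyi curve by the Gaussian width of a single record's gradients. As a result, objective perturbation attains the optimal $\sqrt d$ dependence of the excess risk on the dimension with no linear structure or rank assumption.
\end{abstract}

\section{Introduction}

A privacy analysis decides how much noise a learner must add, so any slack in it is paid for in accuracy. For the Gaussian mechanism no slack is left \citep{balle2018}. Objective perturbation \citep{chaudhuri2011,kifer2012} is almost as simple to describe: add a Gaussian linear term to a regularized empirical risk, and release the minimizer. When the loss is linear, the two mechanisms coincide.

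What, then, does the curvature of the loss cost? \citet{redberg2023} gave an answer for generalized linear models (GLMs). Their bounds charge twice on top of the Gaussian mechanism. The privacy loss is shifted by the largest possible log-Jacobian, and its normal part is replaced by a half-normal one. Outside of GLMs, both charges grow with the dimension.

These two charges come from terms that largely cancel. A loss that inflates the Jacobian also moves the noise vector in a way that lowers its density. We keep the two terms together, which gives the exact answer for GLMs and a much smaller dependence on the dimension for other losses.

\subsection{Our Contributions}

Let the loss be $L$-Lipschitz and $\beta$-smooth, let $\sigma$ be the noise scale, and let $\lambda$ be the regularization strength. Write $\mu=L/\sigma$ and $\kappa=\beta/\lambda$.

\begin{itemize}
\item \textbf{We find the exact worst-case privacy profile for GLMs} (Theorem~\ref{thm:profile}). It is expressed through univariate integrals maximized over one real parameter. No analysis that uses only $L,\beta,\sigma,\lambda$ and the GLM structure can improve on it.

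\item \textbf{We find the exact worst-case R\'enyi differential privacy (RDP) curve for GLMs} (Theorem~\ref{thm:rdp}). It is strictly below the best earlier bound at every order $\alpha>1$. For fixed $\alpha$ and small $\mu,\kappa$, the overhead relative to the Gaussian mechanism falls from the sum $\Theta(\mu+\kappa)$ to the product $O(\mu\kappa)$.

\item \textbf{We go beyond GLMs} (Theorems~\ref{thm:general} and~\ref{thm:lower}). For $\alpha\kappa\le1$, the worst-case RDP over all smooth Lipschitz convex losses on $\R^d$ is $\Theta(\alpha(\mu^2+\kappa\mu\sqrt d))$. The earlier bound was of order at least $\mu\sqrt d+\kappa d$. Softmax regression and losses with low-rank Hessians receive dimension-free bounds.

\item \textbf{We show that objective perturbation has excess risk $O(LD\sqrt{d\log(1/\delta)}/\eps)$ for every convex loss with $\beta=O(L/D)$}, where $D$ bounds the norm of the comparator (Theorem~\ref{thm:risk}). The earlier privacy bound for this class gives a rate linear in $d$.
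\end{itemize}

\subsection{A Short History of Objective Perturbation}

\citet{chaudhuri2011} analyzed the mechanism by changing variables from the output to the noise, and our proofs start from the same step. \citet{kifer2012} introduced Gaussian noise, together with a limiting argument for constraints and nonsmooth regularizers which we also borrow. \citet{iyengar2019} showed how to accommodate inexact minimization.

\citet{redberg2023} and, independently, \citet{agarwal2023} noticed that the Gaussian analysis had treated the gradient at the output as independent of the noise. Redberg et al.\ repaired the argument for GLMs and proved the privacy profile and RDP bounds that we improve here. They also gave a dimension-dependent RDP bound for general losses. \citet[Theorem~5.1]{dwork2024} then sharpened the Jacobian term from $-\log(1-\kappa)$ to $\log(1+\kappa)$ and removed the requirement $\lambda>\beta$. To our knowledge theirs is the best bound for GLMs, and we use it as our baseline.

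Other recent work extends the scope of the mechanism. \citet{cho2024} treat Hessians of bounded rank, and \citet{watkins2026} analyze a finite run of gradient descent on the perturbed objective. Both bound the Jacobian and the noise density separately. \citet{cortild2026} study a different mechanism, whose perturbation is a random quadratic.

Three of our ideas come from outside of privacy. The first-order cancellation between a Jacobian and a Gaussian density is familiar from nonlinear transformations of Gaussian measures \citep{ramer1974}. Our width bound uses an inequality of \citet{mcmullen1991} and \citet{vitale1996}. Our exact results optimize over monotone functions by an elementary form of ``ironing'' \citep{myerson1981}.

\section{Preliminaries}

We write $\varphi$ and $\Phi$ for the standard normal density and CDF, $\varphi_d$ for the density of $\cN(0,I_d)$, and $[t]_+=\max\{t,0\}$. Vector norms are Euclidean.

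\subsection{Differential Privacy}

As in \citet{redberg2023}, datasets are neighbors, $Z\simeq Z'$, when one is the other with a single record added.

\begin{definition}[Privacy profile and RDP curve]
For densities $P,Q$ and numbers $a>0$, $\alpha>1$, the hockey-stick and R\'enyi divergences are
\[
H_a(P\|Q)=\int[P-aQ]_+,\qquad D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int P^\alpha Q^{1-\alpha}.
\]
The \emph{privacy profile} and the \emph{RDP curve} of a mechanism $\cM$ are
\[
\delta(\eps)=\sup_{Z\simeq Z'}H_{e^\eps}\big(\cM(Z)\|\cM(Z')\big),\qquad
\rho(\alpha)=\sup_{Z\simeq Z'}D_\alpha\big(\cM(Z)\|\cM(Z')\big).
\]
\end{definition}

A mechanism is $(\eps,\delta)$-DP exactly when $\delta\ge\delta(\eps)$. This holds whenever $\eps\ge\rho(\alpha)+\log(1/\delta)/(\alpha-1)$ for some $\alpha>1$ \citep{mironov2017}. The Gaussian mechanism with sensitivity-to-noise ratio $\mu$ has RDP curve $\alpha\mu^2/2$, and for $\eps\ge0$ its profile is \citep{balle2018}
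\begin{equation}\label{eq:gauss}
\delta_\mu(\eps)=\Phi\Big(\frac\mu2-\frac\eps\mu\Big)-e^\eps\Phi\Big(-\frac\mu2-\frac\eps\mu\Big)=\int_0^\mu\varphi\Big(\frac\eps m-\frac m2\Big)\dd m .
\end{equation}
The second form follows by differentiating in $\mu$.

\subsection{Differentially Private Empirical Risk Minimization}

\begin{definition}[Loss classes]
We call $\ell$ an \emph{$(L,\beta)$-loss} if, for every record $z$, the function $\ell(\cdot;z)$ is convex and differentiable on $\R^d$, and its gradient is $\beta$-Lipschitz with norm at most $L$. It is a \emph{GLM loss} if also $\ell(\theta;z)=f(x^T\theta;y)$ for $z=(x,y)$.
\end{definition}

Let $r$ be a proper, closed, convex function that does not depend on the data. It may be zero, or the indicator of a constraint set. Put $\cL(\theta;Z)=\sum_{z\in Z}\ell(\theta;z)+r(\theta)$. Objective perturbation releases
\[
\theta^P(Z)=\argmin_{\theta\in\R^d}\ \cL(\theta;Z)+\frac\lambda2\|\theta\|^2+b^T\theta,\qquad b\sim\cN(0,\sigma^2I_d).
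\]
Throughout, $L,\beta,\sigma,\lambda$ are arbitrary positive numbers and
\[
\mu=L/\sigma,\qquad\kappa=\beta/\lambda,\qquad K=1+\kappa .
\]
Let $\delta^*(\eps)$ and $\rho^*(\alpha)$ be the suprema of the mechanism's profile and RDP curve over all dimensions, regularizers and GLM $(L,\beta)$-losses. These are the best guarantees that hold for the whole class.

\begin{theorem}[Known bounds for GLMs; \citealp{redberg2023,dwork2024}]\label{thm:known}
For a twice-differentiable GLM loss with $\|x\|\le1$, $0\le f''\le\beta$, $\|\nabla\ell\|\le L$ and $r=0$,
\begin{align}
\delta(\eps)&\le2\,\delta_\mu(\eps-\log K)&&\text{for }\eps\ge\log K+\mu^2/2,\label{eq:old-profile}\\
\rho(\alpha)&\le\frac{\alpha\mu^2}2+\log K+\frac{\log\big(2\Phi((\alpha-1)\mu)\big)}{\alpha-1}&&\text{for }\alpha>1.\label{eq:old-rdp}
\end{align}
\end{theorem}

Both bounds, and a companion formula for smaller $\eps$, come from dominating the privacy loss by $\log K+\mu^2/2+\mu|X|$ with $X\sim\cN(0,1)$. Theorems~3.1 and~3.2 of \citet{redberg2023} have the larger shift $|\log(1-\kappa)|$ in place of $\log K$.\footnote{We take the sign of the shift in their Theorem~3.1 from its proof.}

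\section{Analytical Tools}

We first give the two exact results for GLMs, and then turn to general losses. All proofs are in the appendix.

\subsection{Exact Approximate DP Bound}

For $a,m>0$ and $t,v\in\R$, define
\begin{gather*}
B_a(t,m)=\big[K\varphi(t+m)-a\varphi(t)\big]_+,\qquad t_a(m)=-\frac{\log a}m-\frac m2,\\
F_a(v,m)=\frac1\kappa\,B_a\big(\max\{v+m/\kappa,\ t_a(m)\},\,m\big).
\end{gather*}
Let $y_a(m)$ be the unique root $y>0$ of
\begin{equation}\label{eq:root}
my+\frac{m^2}2-\log\Big(1+\frac my\Big)=\log\frac aK .
\end{equation}
(The left side increases from $-\infty$ to $\infty$ with $y$.) Finally, put
\[
\xi_a(m)=-y_a(m)-m-m/\kappa,\qquad\bar\xi_a(m)=\sup_{0<m'\le m}\xi_a(m').
\]

\begin{theorem}[Exact privacy profile for GLMs]\label{thm:profile}
For every $\eps\ge0$,
\[
\delta^*(\eps)=\max\big\{I(e^\eps),\ e^\eps I(e^{-\eps})\big\},
\]
where
\[
I(a)=\begin{cases}
\displaystyle\sup_{v\in\R}\int_0^\mu\big(F_a(v,m)+F_a(-v,m)\big)\dd m,&\text{if }a\le K,\\[3mm]
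\displaystyle\sup_{v\in\R}\int_0^\mu F_a\big(\min\{v,\bar\xi_a(m)\},m\big)\dd m,&\text{if }a>K.
\end{cases}
\]
The value is unchanged if we restrict to $d=1$, $r=0$ and infinitely differentiable losses.
\end{theorem}

The two entries of the maximum correspond to the two orderings of a neighboring pair. They behave differently, as the next result shows.

\begin{corollary}[A closed-form bound]\label{cor:profile}
For $\eps\ge\log K$,
\[
\delta^*(\eps)\le\max\big\{\delta_\mu(\eps-\log K),\ 2\,\delta_\mu(\eps)\big\}.
\]
For $\eps\ge\mu^2(\frac12+\frac1\kappa)$, we also have $\delta^*(\eps)\ge2\,\delta_\mu(\eps)$.
\end{corollary}

So the shift and the factor of two in \eqref{eq:old-profile} never have to be paid together, and the closed form is already a strict improvement. On the other hand, the factor of two is unavoidable for large $\eps$.

\subsection{Exact R\'enyi Differential Privacy Bound}

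For $p\notin[0,1]$, define
\[
c_p=\frac{p(p-1)}2,\qquad\Gamma_p=\frac{K^p-1-p\kappa}\kappa,\qquad\eta_p=p+\frac1\kappa .
\]
The number $\Gamma_p$ measures what remains of the Jacobian once its linear part has cancelled. Taylor's formula gives $\Gamma_p=\frac{2c_p}\kappa\int_0^\kappa(\kappa-m)(1+m)^{p-2}\dd m$. Since $c_{1-\alpha}=c_\alpha$, it follows that for $\alpha>1$,
\begin{equation}\label{eq:gamma}
0<\Gamma_{1-\alpha}\le\Gamma_\alpha,\qquad c_\alpha\kappa/K\le\Gamma_\alpha\le c_\alpha\kappa K^{\alpha-1}.
\end{equation}

\begin{theorem}[Exact RDP curve for GLMs]\label{thm:rdp}
For every $\alpha>1$,
\[
\rho^*(\alpha)=\frac1{\alpha-1}\log\ \max_{p\in\{\alpha,1-\alpha\}}\ \sup_{v\in\R}R_p(v),
\]
where
\begin{equation}\label{eq:R}
R_p(v)=e^{c_p\mu^2}+\int_{-\mu}^\mu e^{c_pm^2}\Big(\Gamma_p\,\varphi(v+\eta_pm)-2c_pm\,\Phi(v+\eta_pm)\Big)\dd m .
\end{equation}
The same value is obtained by restricting to $d=1$, $r=0$ and translates of the Huber loss. It is strictly smaller than the right side of \eqref{eq:old-rdp}.
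\end{theorem}

\subsection{R\'enyi Differential Privacy Beyond GLMs}

What replaces the linear structure for a general loss? The relevant object is the set of gradients that one record can produce. Let $\cG_z$ be the closed convex hull of $\{\nabla\ell(\theta;z):\theta\in\R^d\}$. For a compact convex $S\subset\R^d$, its \emph{Gaussian width} and its (rescaled) \emph{Wills functional} are
\[
w(S)=\E_{X\sim\cN(0,I_d)}\sup_{h\in S}h^TX,\qquad W(S)=\int_{\R^d}\sup_{h\in S}\varphi_d(u-h)\dd u .
\]

\begin{theorem}[RDP for all smooth convex losses]\label{thm:general}
For every $(L,\beta)$-loss and every $\alpha>1$,
\[
\rho(\alpha)\le\frac{\alpha\mu^2}2+\frac1{\alpha-1}\sup_z\log W\Big(\frac{\Gamma_\alpha}\sigma\cG_z\Big)
\le\frac\alpha2\Big(\mu^2+K^{\alpha-1}\kappa\,\frac{\sup_zw(\cG_z)}\sigma\Big).
\]
In particular,
\begin{equation}\label{eq:ball}
\rho(\alpha)\le\min\Big\{\frac\alpha2\big(\mu^2+K^{\alpha-1}\kappa\mu\sqrt d\big),\ \ \frac\alpha2\big(\mu^2+\kappa\mu\sqrt d\big)+d\log K\Big\},
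\end{equation}
and for GLM losses
\begin{equation}\label{eq:glm-closed}
\rho(\alpha)\le\frac{\alpha\mu^2}2+\frac1{\alpha-1}\log\Big(1+\sqrt{2/\pi}\,\mu\,\Gamma_\alpha\Big).
\end{equation}
\end{theorem}

The width is taken one record at a time, so it can be far below $L\sqrt d$. In $k$-class softmax regression with $\|x\|\le1$, every gradient has the form $(\pi-e_y)\otimes x$ for a probability vector $\pi$. Hence $w(\cG_z)\le\sqrt{2\log k}$, whatever the number of features.

The same method gives a dimension-free bound from a condition on the Hessian alone.

\begin{proposition}[Low-rank Hessians]\label{prop:frob}
Suppose that an $(L,\beta)$-loss has $\|\nabla^2\ell(\theta;z)\|_F\le\beta_F$ for every $z$ and almost every $\theta$. If $0<(\alpha-1)\kappa<1$, then
\[
\rho(\alpha)\le\frac\alpha2\Big(\mu^2+\frac{(\beta_F/\lambda)^2}{1-(\alpha-1)\kappa}\Big).
\]
For Hessians of rank at most $k$, one can take $\beta_F=\beta\sqrt k$.
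\end{proposition}

\subsection{Distance to Optimality}

Theorems~\ref{thm:profile} and~\ref{thm:rdp} are equalities, so only the general bound remains to be assessed. Its dependence on the dimension is necessary.

\begin{theorem}[Worst case over all smooth convex losses]\label{thm:lower}
Let $\rho_d^*(\alpha)$ be the supremum of $\rho(\alpha)$ over all regularizers and $(L,\beta)$-losses on $\R^d$. If $1<\alpha\le1/\kappa$, then
\[
\frac\alpha{80}\big(\mu^2+\kappa\mu\sqrt d\big)\le\rho_d^*(\alpha)\le\frac{e\alpha}2\big(\mu^2+\kappa\mu\sqrt d\big).
\]
\end{theorem}

\section{Utility and Computation}

The bound for general losses in \citet[Appendix~E]{redberg2023} is of order at least $\mu\sqrt d+\kappa d$. Keeping it below $\eps$ takes $\sigma\gtrsim L\sqrt d/\eps$ and $\lambda\gtrsim\beta d/\eps$. With Theorem~\ref{thm:general}, the noise scale need not depend on $d$, and $\lambda$ need only grow as $\sqrt d$. That is the growth which the bias--variance trade-off calls for anyway.

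\begin{theorem}[Excess empirical risk]\label{thm:risk}
Let $\Lambda=\log(1/\delta)$, $0<\eps\le\Lambda$ and $D>0$. For any $(L,\beta)$-loss, objective perturbation with
\[
\sigma=\frac{4L\sqrt\Lambda}\eps,\qquad\lambda=\frac{4\max\{\beta,L/D\}\sqrt{d\Lambda}}\eps
\]
is $(\eps,\delta)$-DP. For every dataset $Z$ and every $\theta^*$ in the domain of $r$ with $\|\theta^*\|\le D$,
\[
\E\,\cL(\theta^P;Z)-\cL(\theta^*;Z)\le\frac{4\max\{L,\beta D\}\,D\sqrt{d\Lambda}}\eps .
\]
\end{theorem}

For $n$ records, $\eps=O(1)$ and $\delta=o(1/n)$, every private algorithm has worst-case excess risk $\Omega(LD\min\{n,\sqrt d/\eps\})$, even for linear losses over a ball of radius $D$ \citep{bassily2014}. When $\beta=O(L/D)$ and $n\ge\sqrt d/\eps$, Theorem~\ref{thm:risk} matches this up to a factor $O(\sqrt\Lambda)$.

\begin{remark}[Approximate minima]
Let $r=0$, and suppose that a deterministic solver returns a point $\tilde\theta$ at which the perturbed objective has gradient norm at most $\gamma$. Following \citet{iyengar2019}, release $\tilde\theta+\cN(0,\sigma_{\rm out}^2I_d)$. The composition argument of \citet[Theorem~4.1]{redberg2023} applies to every $(L,\beta)$-loss. Indeed, $\theta^P$ and $Z$ determine $b$, so given $\theta^P$ the difference $\tilde\theta-\theta^P$ is a function of $Z$ with norm at most $\gamma/\lambda$. Each of our RDP upper bounds therefore holds for this release after adding $2\alpha\gamma^2/(\lambda\sigma_{\rm out})^2$.
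\end{remark}

\section{Numerical Evaluation}

Table~\ref{tab:rdp} evaluates the closed-form RDP bounds for GLMs at $L=\beta=1$, $\sigma=5$ and $\lambda=20$. The exact curve $\rho^*$ lies between the last two rows. The gain is largest at small orders, which govern long compositions. At very large orders \eqref{eq:glm-closed} can exceed \eqref{eq:old-rdp}, and one should use Theorem~\ref{thm:rdp} instead.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
&$\alpha=2$&$\alpha=4$&$\alpha=8$&$\alpha=16$\\
\midrule
\citet{redberg2023}&0.238&0.255&0.298&0.417\\
\citet{dwork2024}&0.236&0.253&0.296&0.415\\
Our closed form \eqref{eq:glm-closed}&0.048&0.096&0.192&0.373\\
Gaussian mechanism (lower bound)&0.040&0.080&0.160&0.320\\
\bottomrule
\end{tabular}
\caption{RDP bounds for $\mu=0.2$ and $\kappa=0.05$, rounded to three decimals.}
\label{tab:rdp}
\end{table}

\section{Conclusion}

Curvature costs objective perturbation less than earlier analyses suggested. For GLMs, the worst-case cost under addition or removal of a record is now known exactly. For general smooth convex losses the R\'enyi cost is known up to a constant at orders $\alpha\le\lambda/\beta$, and it is small enough to give the optimal dependence of the risk on $d$. Our exact formulas describe the worst loss in the class, so a particular loss may be more private. The exact constant for general losses remains open.

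\appendix

\section{Warm-up: A Normal Form}\label{app:normal}

\subsection{Reduction to Smooth Problems}

\begin{lemma}\label{lem:smooth}
It suffices to prove our privacy upper bounds when $r$ and all the losses are finite and $C^\infty$. The suprema $\delta^*$ and $\rho^*$ are unchanged by this restriction, also when taken only over $d=1$ and $r=0$.
\end{lemma}

\begin{proof}
Both divergences are jointly lower semicontinuous under weak convergence. For $D_\alpha$ this is Theorem~19 of \citet{vanerven2014}. For $H_a$ it holds because $H_a(P\|Q)$ is the supremum of $\int h\dd P-a\int h\dd Q$ over continuous $h:\R^d\to[0,1]$. So it is enough to approximate the problem in such a way that the minimizer converges for each fixed dataset and each $b$. We do this in two steps.

First replace $r$ by its Moreau envelopes, which are finite, convex and increase pointwise to $r$. Let $\Psi_j\uparrow\Psi$ be the resulting perturbed objectives and let $\theta_j$ minimize $\Psi_j$. For $j\ge i$ we have $\Psi_i(\theta_j)\le\Psi_j(\theta_j)\le\min\Psi$. As $\Psi_1$ is coercive, $(\theta_j)$ is bounded. Any limit point $\bar\theta$ has $\Psi_i(\bar\theta)\le\min\Psi$ for all $i$, so it is the minimizer of $\Psi$.

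Now suppose $r$ is finite, and convolve $r$ and the losses with a smooth probability density whose support shrinks to the origin. The convex objectives converge locally uniformly to a strongly convex limit, so their minimizers converge. Convolution preserves convexity, the GLM form and the bounds $L,\beta,\beta_F$, and it keeps the gradients inside $\cG_z$.
\end{proof}

\subsection{Changing Variables}

Fix a smooth problem and neighbors $Z$ and $Z'=Z\cup\{z\}$. Write $\ell=\ell(\cdot;z)$ and $J=\cL(\cdot;Z)+\frac\lambda2\|\cdot\|^2$. The gradient of a smooth strongly convex function is a diffeomorphism of $\R^d$, so we can define
\[
\vartheta(u)=(\nabla J)^{-1}(\sigma u),\qquad G(u)=\frac1\sigma\nabla\ell(\vartheta(u)).
\]
Then $G(u)\in\cG_z/\sigma$ and $\|G(u)\|\le\mu$. The Jacobian $DG=\nabla^2\ell\,(\nabla^2J)^{-1}$ is similar to the symmetric matrix $(\nabla^2J)^{-1/2}\nabla^2\ell\,(\nabla^2J)^{-1/2}$. Its eigenvalues $m_1(u),\dots,m_d(u)$ therefore lie in $[0,\kappa]$.

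We will give the extra record a weight $s$ other than $0$ or $1$, possibly negative.

\begin{lemma}\label{lem:diffeo}
For every $s>-1/\kappa$, the map $T_s(u)=u+sG(u)$ is a diffeomorphism of $\R^d$, and $\det DT_s=\prod_i(1+sm_i)>0$.
\end{lemma}

\begin{proof}
We have $T_s=\sigma^{-1}\nabla(J+s\ell)\circ\vartheta$, and $J+s\ell$ is strongly convex with parameter $\lambda+\min\{s,0\}\beta>0$.
\end{proof}

Apply the bijection $\vartheta^{-1}$ to the output, which changes no divergence. The optimality condition becomes $u=-b/\sigma$ under $Z$, and $T_1(u)=-b/\sigma$ under $Z'$. The two output densities are thus
\begin{equation}\label{eq:densities}
P(u)=\varphi_d(u),\qquad Q(u)=\varphi_d(u+G(u))\prod_i(1+m_i(u)).
\end{equation}
Let $M_p=\int Q^pP^{1-p}$, so that
\begin{equation}\label{eq:directions}
D_\alpha(Q\|P)=\frac{\log M_\alpha}{\alpha-1},\qquad D_\alpha(P\|Q)=\frac{\log M_{1-\alpha}}{\alpha-1}.
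\end{equation}
Completing the square gives
\begin{equation}\label{eq:moment}
M_p=\int e^{c_p\|G\|^2}\,\varphi_d(u+pG)\prod_i(1+m_i)^p\dd u .
\end{equation}
For $p\notin[0,1]$ the function $m\mapsto(1+m)^p$ is convex, so it lies below its chord:
\begin{equation}\label{eq:chord}
(1+m)^p\le1+(p+\Gamma_p)m\quad\text{for }m\in[0,\kappa],\text{ with equality at }m\in\{0,\kappa\}.
\end{equation}

\subsection{GLMs Are One-Dimensional}

Let $\cC$ be the set of nondecreasing $\kappa$-Lipschitz functions $g:\R\to[-\mu,\mu]$. For $g\in\cC$ define the density
\[
Q_g(t)=(1+g'(t))\,\varphi(t+g(t)).
\]

\begin{lemma}\label{lem:1d}
The suprema of $H_a(Q\|P)$ and of $M_p$ over smooth GLM problems equal the suprema over $g\in\cC$ of $H_a(Q_g\|\varphi)$ and of $M_p(g):=\int Q_g^p\varphi^{1-p}$, for $a>0$ and $p\notin[0,1]$. Every pair $(\varphi,Q_g)$ arises from a GLM $(L,\beta)$-loss with $d=1$ and $r=0$.
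\end{lemma}

\begin{proof}
If $x=0$ then $P=Q$, which corresponds to $g=0$. Otherwise rotate so that $x$ is a multiple of $e_1$, and write $u=(t,u')$. Then $G(u)=g_{u'}(t)e_1$ with $|g_{u'}|\le\mu$. Only the first row of $DG$ can be nonzero, so its eigenvalues are $g_{u'}'(t),0,\dots,0$. Hence $g_{u'}\in\cC$, and \eqref{eq:densities} reads $Q(u)=Q_{g_{u'}}(t)\varphi_{d-1}(u')$. So $H_a(Q\|P)$ and $M_p$ are averages over $u'$ of their one-dimensional counterparts.

Conversely, given $g\in\cC$, take $d=1$, $r=0$, $Z=\emptyset$, $x=1$ and $\ell'(\theta)=\sigma g(\lambda\theta/\sigma)$. This is an $(L,\beta)$-loss. The rescaled output $\lambda\theta^P/\sigma$ has density $\varphi$ under $Z$ and $Q_g$ under $Z'$. The approximation in Lemma~\ref{lem:smooth} lets us pass to smooth losses.
\end{proof}

It is easier to optimize over the inverse of $g$ than over $g$. For $|m|<\mu$, put
\[
\tau(m)=\inf\{t:g(t)>m\}\in[-\infty,\infty],\qquad v_g(m)=\tau(m)-m/\kappa .
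\]
We call $v_g$ the \emph{offset} of $g$, and use three facts about it.

\begin{enumerate}
\item[(O1)] We have $g(t)>m$ if and only if $t>\tau(m)$. Since $g$ is nondecreasing and $\kappa$-Lipschitz, $v_g$ is nondecreasing.
\item[(O2)] Wherever $g'(t)>0$ we have $\tau(g(t))=t$. So for bounded measurable $h$, substituting $m=g(t)$ gives
\[
\int_\R h(t,g(t))\,g'(t)\dd t=\int_{g(-\infty)}^{g(\infty)}h(\tau(m),m)\dd m .
\]
Below this range of $m$ we have $\tau=-\infty$, and above it $\tau=\infty$.
\item[(O3)] Every real nondecreasing step function $v$ with finitely many values is, apart from finitely many points, the offset of some $g\in\cC$ with $g'\in\{0,\kappa\}$ almost everywhere. The graph of $g$ consists of the segments $\{(v(m)+m/\kappa,m)\}$, joined and extended horizontally. A constant $v$ gives $g(t)=\max\{-\mu,\min\{\mu,\kappa(t-v)\}\}$, which corresponds to a translated Huber loss.
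\end{enumerate}

We say that a function on $[-\infty,\infty]$ \emph{peaks at} $\xi$ if it is nondecreasing to the left of $\xi$ and nonincreasing to the right. Moving the argument toward $\xi$ cannot decrease such a function.

\begin{lemma}[Ironing]\label{lem:iron}
Let $v$ be nondecreasing and $\xi$ nonincreasing on a subset of $\R$, with values in $[-\infty,\infty]$. Then there is a constant $v_0\in[-\infty,\infty]$ lying weakly between $v(m)$ and $\xi(m)$ for every $m$.
\end{lemma}

\begin{proof}
For all $m,m'$ we have $\min\{v(m),\xi(m)\}\le\max\{v(m'),\xi(m')\}$. To see this, compare the values of $v$ if $m\le m'$ and those of $\xi$ otherwise. Now take $v_0=\sup_m\min\{v(m),\xi(m)\}$.
\end{proof}

\section{RDP Analysis of Objective Perturbation}

\subsection{Proof of Theorem~\ref{thm:rdp}}

Fix $p\in\{\alpha,1-\alpha\}$ and $g\in\cC$, and drop the subscript $p$ from $c,\Gamma,\eta$. Completing the square as in \eqref{eq:moment} and using \eqref{eq:chord},
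\[
M_p(g)\le\int e^{cg^2}(1+pg')\,\varphi(t+pg)\dd t+\Gamma\int e^{cg^2}\varphi(t+pg)\,g'\dd t,
\]
with equality if $g'\in\{0,\kappa\}$ almost everywhere. The factor $(1+pg')\varphi(t+pg)$ is the derivative of $\Phi(t+pg(t))$. Integrating by parts and using (O2), the first integral equals
\[
e^{cg(\infty)^2}-\int_{g(-\infty)}^{g(\infty)}2cm\,e^{cm^2}\Phi(\tau(m)+pm)\dd m
=e^{c\mu^2}-\int_{-\mu}^\mu2cm\,e^{cm^2}\Phi(\tau(m)+pm)\dd m .
\]
Here we used that $\Phi(\tau(m)+pm)$ is $1$ for $m>g(\infty)$ and $0$ for $m<g(-\infty)$. Apply (O2) to the second integral too, and note that $\tau(m)+pm=v_g(m)+\eta m$. We obtain
\begin{equation}\label{eq:rdp-offset}
M_p(g)\le e^{c\mu^2}+\int_{-\mu}^\mu e^{cm^2}U(v_g(m),m)\dd m,
\end{equation}
where $U(v,m)=\Gamma\varphi(v+\eta m)-2cm\,\Phi(v+\eta m)$. For a constant offset $v$ this is an equality, so the corresponding Huber loss has $M_p(g)=R_p(v)$.

It remains to show that constant offsets are best. We have
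\[
\partial_vU(v,m)=-\varphi(v+\eta m)\big(\Gamma(v+\eta m)+2cm\big),
\]
so $U(\cdot,m)$ peaks at $-(\eta+2c/\Gamma)m$. The coefficient $\eta+2c/\Gamma$ is positive. For $p>1$ this is immediate. For $p<0$ we have $0<\Gamma<-p$, so $2c/\Gamma>1-p$ and $\eta+2c/\Gamma>1+1/\kappa$.

The peak is therefore decreasing in $m$, while $v_g$ is nondecreasing. By Lemma~\ref{lem:iron}, some constant $v_0\in[-\infty,\infty]$ satisfies $U(v_g(m),m)\le U(v_0,m)$ for all $m$. So $M_p(g)\le R_p(v_0)$. As $R_p$ is continuous on $[-\infty,\infty]$, we get $\sup_gM_p(g)=\sup_{v\in\R}R_p(v)$. Lemmas~\ref{lem:smooth} and~\ref{lem:1d} and equation \eqref{eq:directions} now give the formula for $\rho^*$.

For strictness, note that the supremum is attained at some $v\in[-\infty,\infty]$, where $v=\pm\infty$ corresponds to $g\equiv\mp\mu$. In every case the maximizing $g$ has $g'=0$ on a half-line. Put $s=t+g(t)$, which is standard normal under $Q_g$. Then
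\begin{equation}\label{eq:ratio}
\log\frac{Q_g}\varphi=\log(1+g')-sg+\frac{g^2}2=\log(1+g')-tg-\frac{g^2}2 .
\end{equation}
Hence $\log(Q_g/\varphi)\le\log K+\mu^2/2+\mu|s|$ and $\log(\varphi/Q_g)\le\log K+\mu^2/2+\mu|t|$, and both inequalities are strict on a set of positive measure. Take exponential moments of order $\alpha-1$ under $Q_g$ and $\varphi$ respectively. Since $\E e^{k|X|}=2e^{k^2/2}\Phi(k)$ for standard normal $X$, both divergences are strictly below the right side of \eqref{eq:old-rdp}.\qed

\subsection{Proof of Theorem~\ref{thm:general}}

We use the following properties of the Wills functional.

\begin{lemma}\label{lem:wills}
Let $S\subset\R^d$ be nonempty, compact and convex.
\begin{enumerate}
\item[(i)] $W(S)\le e^{w(S)}$.
\item[(ii)] $W(tS)$ is nondecreasing in $t\ge0$, and $W(tS)\le t^dW(S)$ for $t\ge1$.
\item[(iii)] If $S$ is a segment of length $l$, then $W(S)=1+l/\sqrt{2\pi}$.
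\end{enumerate}
\end{lemma}

\begin{proof}
\citet{vitale1996}, building on \citet{mcmullen1991}, proved that a bounded centered Gaussian process satisfies
\[
\E\exp\sup_h\big(X_h-\tfrac12\operatorname{Var}X_h\big)\le\exp\E\sup_hX_h .
\]
For $X_h=h^TX$ with $h\in S$, the left side is $W(S)$, which gives (i).

Next write $W(S)=(2\pi)^{-d/2}\int e^{-\operatorname{dist}(u,S)^2/2}\dd u$. This is translation invariant and monotone under inclusion. After translating so that $0\in S$, the sets $tS$ are nested, which gives the first half of (ii). Substituting $u=tu'$ and using $\operatorname{dist}(tu',tS)\ge\operatorname{dist}(u',S)$ gives the second. For (iii), integrate out the directions orthogonal to the segment. The segment itself then contributes $l/\sqrt{2\pi}$ and each tail contributes $1/2$.
\end{proof}

Fix $p\in\{\alpha,1-\alpha\}$ and let $s=p+\Gamma_p=(K^p-1)/\kappa$. Since $K^p>0$, we have $s>-1/\kappa$, so Lemma~\ref{lem:diffeo} applies at every order and in both directions. Applying \eqref{eq:chord} to each eigenvalue gives
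\[
\prod_i(1+m_i)^p\le\det DT_s .
\]
Moreover $u+pG(u)=T_s(u)-\Gamma_pG(u)$, and $\Gamma_pG(u)$ lies in the fixed set $S_p=\Gamma_p\cG_z/\sigma$. Substituting into \eqref{eq:moment} and changing variables,
\[
M_p\le e^{c_\alpha\mu^2}\int\sup_{h\in S_p}\varphi_d\big(T_s(u)-h\big)\det DT_s(u)\dd u=e^{c_\alpha\mu^2}\,W(S_p).
\]
This step holds pointwise in $u$, so it needs no independence between the noise and the gradient.

By \eqref{eq:gamma} and Lemma~\ref{lem:wills}(ii), $W(S_p)\le W(S_\alpha)$. With \eqref{eq:directions} and $c_\alpha/(\alpha-1)=\alpha/2$, this proves the first inequality of the theorem. The second follows from Lemma~\ref{lem:wills}(i) and \eqref{eq:gamma}.

Since $w(\cG_z)\le L\,\E\|X\|\le L\sqrt d$, we get the first entry of \eqref{eq:ball}. For the second, apply Lemma~\ref{lem:wills}(ii) with $t=K^{\alpha-1}$ and then (i):
\[
W(S_\alpha)\le K^{(\alpha-1)d}\,W(K^{1-\alpha}S_\alpha)\le K^{(\alpha-1)d}\exp\big(c_\alpha\kappa\mu\sqrt d\big).
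\]
For a GLM, $\cG_z$ is a segment of length at most $2L$, and Lemma~\ref{lem:wills}(iii) gives \eqref{eq:glm-closed}.\qed

\subsection{Proof of Proposition~\ref{prop:frob}}

Let $p\in\{\alpha,1-\alpha\}$ and $\zeta=1-(\alpha-1)\kappa>0$. On $[0,\kappa]$, the function $\psi(m)=p\log(1+m)-\log(1+pm)$ satisfies $\psi(0)=0$ and
\[
\psi'(m)=\frac{2c_\alpha m}{(1+m)(1+pm)}\le\frac{2c_\alpha m}\zeta .
\]
Hence $\psi(m)\le c_\alpha m^2/\zeta$. Also
\[
\sum_im_i^2=\big\|(\nabla^2J)^{-1/2}\nabla^2\ell\,(\nabla^2J)^{-1/2}\big\|_F^2\le(\beta_F/\lambda)^2 .
\]
So \eqref{eq:moment} gives
\[
M_p\le\exp\Big(c_\alpha\mu^2+\frac{c_\alpha(\beta_F/\lambda)^2}\zeta\Big)\int\varphi_d(T_p(u))\det DT_p(u)\dd u .
\]
Since $p>-1/\kappa$, the integral equals $1$ by Lemma~\ref{lem:diffeo}. The claim follows from \eqref{eq:directions}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The upper bound follows from \eqref{eq:ball}, since $K^{\alpha-1}\le e^{\alpha\kappa}\le e$.

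For the lower bound take $r=0$ and $Z=\emptyset$. A linear loss gives $\rho_d^*(\alpha)\ge\alpha\mu^2/2$. Put $\nu=\mu/\sqrt d$. If $\nu>\kappa$, then $\kappa\mu\sqrt d<\mu^2$ and we are done.

Suppose $\nu\le\kappa$. Take $\ell(\theta)=\sum_ih(\theta_i)$, where $h'(\theta_i)$ is $\beta\theta_i$ clipped to $[-L/\sqrt d,L/\sqrt d]$. This is an $(L,\beta)$-loss. Under both datasets the output has independent coordinates, and each is the Huber problem with offset $0$ and with $\nu$ in place of $\mu$. Hence $M_\alpha=R^d$, where $R$ is \eqref{eq:R} evaluated at $p=\alpha$ and $v=0$ with $\nu$ in place of $\mu$.

Since $0\le\Phi\le1$, we have $\int_{-\nu}^\nu2c_\alpha m\,e^{c_\alpha m^2}\Phi(\eta_\alpha m)\dd m\le e^{c_\alpha\nu^2}-1$. Also $\eta_\alpha\nu\le\alpha\kappa+1\le2$, and $\Gamma_\alpha\ge c_\alpha\kappa/2$ by \eqref{eq:gamma}. Therefore
\[
R\ge1+2\nu\,\Gamma_\alpha\,\varphi(2)\ge1+c_\alpha\kappa\nu\,\varphi(2).
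\]
Now $c_\alpha\kappa\nu\le\alpha^2\kappa^2\le1$, and $\log(1+y)\ge y/2$ on $[0,1]$. So
\[
\rho_d^*(\alpha)\ge\frac{d\log R}{\alpha-1}\ge\frac{\varphi(2)}4\,\alpha\kappa\mu\sqrt d\ge\frac{\alpha\kappa\mu\sqrt d}{75}.
\]
Together with $\rho_d^*(\alpha)\ge\alpha\mu^2/2$, this gives $77\rho_d^*(\alpha)\ge\alpha(\mu^2+\kappa\mu\sqrt d)$.\qed

\section{Hockey-stick Divergence Analysis of Objective Perturbation}

\subsection{The Divergence in Terms of the Offset}

Extend $F_a(\cdot,m)$ to $[-\infty,\infty]$ by continuity. For nondecreasing $v:(-\mu,\mu)\to[-\infty,\infty]$, define
\[
\mathcal J_a(v)=\int_0^\mu\Big(F_a\big(v(m),m\big)+F_a\big(-v(-m),m\big)\Big)\dd m .
\]

\begin{lemma}\label{lem:offset}
For every $a>0$, $\ \sup_{g\in\cC}H_a(Q_g\|\varphi)=[1-a]_++\sup_v\mathcal J_a(v)$.
\end{lemma}

\begin{proof}
For all real $t,m$, let $A(t,m)=[\varphi(t+m)-a\varphi(t)]_+$ and $B(t,m)=[K\varphi(t+m)-a\varphi(t)]_+$. The integrand $[(1+g')\varphi(t+g)-a\varphi(t)]_+$ is convex in $g'\in[0,\kappa]$. Hence
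\begin{equation}\label{eq:hs-chord}
H_a(Q_g\|\varphi)\le\int A(t,g(t))\dd t+\frac1\kappa\int(B-A)(t,g(t))\,g'(t)\dd t,
\end{equation}
with equality if $g'\in\{0,\kappa\}$ almost everywhere. We have $\int A(t,0)\dd t=[1-a]_+$, and by (O1),
\[
A(t,g(t))-A(t,0)=\int_0^\mu\partial_mA(t,m)\mathbf 1\{t>\tau(m)\}\dd m-\int_{-\mu}^0\partial_mA(t,m)\mathbf 1\{t\le\tau(m)\}\dd m .
\]
Since $|\partial_mA|\le|\varphi'(t+m)|$, Fubini's theorem applies to the first integral in \eqref{eq:hs-chord}. Apply (O2) to the second, noting that $B-A$ vanishes at $t=\pm\infty$. The right side of \eqref{eq:hs-chord} becomes $[1-a]_+$ plus an integral over levels $m\in(-\mu,\mu)$. A level $m>0$, with $\tau=\tau(m)$, contributes
\begin{equation}\label{eq:level}
\int_\tau^\infty\partial_mA(t,m)\dd t+\frac{(B-A)(\tau,m)}\kappa .
\end{equation}

For $m>0$ we have $A(t,m)>0$ exactly when $t<t_a=t_a(m)$. Thus $\partial_mA=\varphi'(t+m)\mathbf 1\{t<t_a\}$ almost everywhere. If $\tau\ge t_a$, then \eqref{eq:level} equals $B(\tau,m)/\kappa$. If $\tau<t_a$, it equals
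\[
\big(\varphi(t_a+m)-\varphi(\tau+m)\big)+\varphi(\tau+m)=\varphi(t_a+m)=B(t_a,m)/\kappa .
\]
In both cases it is $F_a(v_g(m),m)$.

The functions $A$ and $B$ are invariant under $(t,m)\mapsto(-t,-m)$. So the level $-m$ contributes \eqref{eq:level} with $\tau$ replaced by $-\tau(-m)=-v_g(-m)+m/\kappa$, which is $F_a(-v_g(-m),m)$. We have shown that $H_a(Q_g\|\varphi)\le[1-a]_++\mathcal J_a(v_g)$, with equality for the functions in (O3).

Conversely, every nondecreasing $v$ is a pointwise limit of real nondecreasing step functions $v_j$ with finitely many values, obtained by truncating and rounding. Since $F_a$ is bounded and continuous in its first argument, $\mathcal J_a(v_j)\to\mathcal J_a(v)$. By (O3), the two suprema agree.
\end{proof}

\subsection{Locating the Peaks}

\begin{lemma}\label{lem:peaks}
For $m>0$, the function $B_a(\cdot,m)$ peaks at $-y_a(m)-m$, and $F_a(\cdot,m)$ peaks at $\xi_a(m)<0$. Moreover:
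\begin{enumerate}
\item[(i)] If $a\le K$, then $\xi_a$ is decreasing.
\item[(ii)] If $a>K$, there is $m_*\in(0,\mu]$ such that $\xi_a$ is nondecreasing on $(0,m_*]$ and nonincreasing on $[m_*,\mu]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $B_a(t,m)=\varphi(t+m)[K-ae^{mt+m^2/2}]_+$ is log-concave in $t$. With $y=y_a(m)$, equation \eqref{eq:root} is equivalent to
\begin{equation}\label{eq:critical}
Ky\,\varphi(y)=a(y+m)\,\varphi(y+m).
\end{equation}
It follows that $B_a>0$ and $\partial_tB_a=0$ at $t=-y-m$, so $B_a(\cdot,m)$ peaks there. The function $t\mapsto B_a(\max\{t,t_a\},m)$ peaks at the same point, on whichever side of it $t_a$ lies. Hence $F_a(\cdot,m)$ peaks at $\xi_a(m)$.

The partial derivatives of the left side of \eqref{eq:root} are
\[
E_y=m+\frac1y-\frac1{y+m}>0,\qquad E_m=y+m-\frac1{y+m}.
\]
Implicit differentiation gives $y_a'=-E_m/E_y$, and so
\begin{equation}\label{eq:xi-prime}
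\xi_a'(m)=\frac{y-1/y}{E_y}-\frac1\kappa .
\end{equation}
The function $y\varphi(y)$ is strictly increasing on $(0,1]$ and strictly decreasing on $[1,\infty)$. If $a\le K$, then \eqref{eq:critical} gives $y\varphi(y)\le(y+m)\varphi(y+m)$, which forces $y<1$. Now \eqref{eq:xi-prime} proves (i).

If $a>K$, then $y\varphi(y)>(y+m)\varphi(y+m)$, which forces $y+m>1$. So $E_m>0$ and $y_a$ is decreasing. The expression $E_y$ increases with $m$ and decreases with $y$, so it increases along the curve $y=y_a(m)$. By \eqref{eq:xi-prime}, $\xi_a'$ is decreasing as long as $y_a>1$, and it is negative once $y_a\le1$. Thus $\xi_a'$ changes sign at most once, from positive to negative. Finally, \eqref{eq:root} gives $my+m^2/2>\log(a/K)>0$, so $\xi_a(m)\to-\infty$ as $m\downarrow0$. Hence $\xi_a'$ is positive near $0$, which proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:profile}}

We first show that $\sup_v\mathcal J_a(v)=I(a)$. In both cases of the definition of $I$, allowing the constant to be $\pm\infty$ does not change the supremum, by dominated convergence.

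\paragraph{The case $a\le K$.}
View $\mathcal J_a(v)$ as an integral over $0<|m|<\mu$. As a function of $v(m)$, the integrand peaks at $\xi_a(m)$ for $m>0$ and at $-\xi_a(-m)$ for $m<0$. Since $\xi_a$ is negative and decreasing, this odd extension is decreasing on the whole set $0<|m|<\mu$. By Lemma~\ref{lem:iron}, any nondecreasing $v$ can be replaced by a constant without decreasing $\mathcal J_a$. This gives the first formula for $I(a)$.

\paragraph{The case $a>K$.}
Here $B_a(t,m)=0$ for $t\ge0$ and $m>0$, so $F_a(v,m)=0$ for $v\ge0$. If $v(m)\ge0$ for all $m>0$, the first term of $\mathcal J_a(v)$ vanishes. Otherwise $v$ is negative on $(-\mu,0)$ and the second term vanishes. The reflection $v(m)\mapsto-v(-m)$ preserves monotonicity and exchanges the two terms. Also, any nondecreasing function on $(0,\mu)$ can be extended to the left by $-\infty$. Therefore
\[
\sup_v\mathcal J_a(v)=\sup\Big\{\int_0^\mu F_a(v(m),m)\dd m:\ v\text{ nondecreasing on }(0,\mu]\Big\}.
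\]
Fix such a $v$. By Lemma~\ref{lem:peaks}(ii), $\bar\xi_a(m)=\xi_a(\min\{m,m_*\})$. Lemma~\ref{lem:iron} provides a constant $v_0$ between $v(m)$ and $\xi_a(m)$ for all $m\in[m_*,\mu]$. Let $\tilde v(m)=\min\{v_0,\bar\xi_a(m)\}$. We claim that $\tilde v(m)$ lies between $v(m)$ and $\xi_a(m)$ for every $m\in(0,\mu]$.
\begin{itemize}
\item If $m\ge m_*$, then either $\tilde v(m)=v_0$, or $\xi_a(m)\le\xi_a(m_*)=\tilde v(m)<v_0\le v(m)$.
\item If $m<m_*$, then either $\tilde v(m)=\xi_a(m)$, or $\tilde v(m)=v_0<\xi_a(m)\le\xi_a(m_*)$. In the latter case the choice of $v_0$ gives $v(m)\le v(m_*)\le v_0$.
\end{itemize}
So replacing $v$ by $\tilde v$ does not decrease the integral. Every function of the form $\min\{v_0,\bar\xi_a\}$ is itself nondecreasing, which gives the second formula for $I(a)$.

\paragraph{Combining the two orderings.}
For $\eps\ge0$, Lemma~\ref{lem:offset} now gives $\sup_gH_{e^\eps}(Q_g\|\varphi)=I(e^\eps)$. For the other ordering, $[t]_+=t+[-t]_+$ implies that any two densities satisfy
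\[
H_{e^\eps}(P\|Q)=e^\eps\big(H_{e^{-\eps}}(Q\|P)-(1-e^{-\eps})\big).
\]
Hence $\sup_gH_{e^\eps}(\varphi\|Q_g)=e^\eps I(e^{-\eps})$. Lemmas~\ref{lem:smooth} and~\ref{lem:1d} complete the proof.\qed

\subsection{Proof of Corollary~\ref{cor:profile}}

Let $a=e^{-\eps}$. Then $t_a(m)=\eps/m-m/2>-m$ lies to the right of the peak of $B_a(\cdot,m)$. So for all $v$,
\[
F_a(v,m)\le\frac{B_a(t_a(m),m)}\kappa=\varphi\Big(\frac\eps m+\frac m2\Big)=e^{-\eps}\varphi\Big(\frac\eps m-\frac m2\Big).
\]
By \eqref{eq:gauss}, $e^\eps I(e^{-\eps})\le2\delta_\mu(\eps)$. If $\eps\ge\mu^2(\frac12+\frac1\kappa)$, then $m/\kappa\le t_a(m)$ for all $m\in(0,\mu]$, and $v=0$ gives equality.

Now let $\eps\ge\log K$ and $g\in\cC$. By \eqref{eq:ratio}, with $s=t+g(t)$,
\[
H_{e^\eps}(Q_g\|\varphi)\le\E_{t\sim Q_g}\big[1-e^{\eps-\log K-Y}\big]_+,\qquad Y=-sg+\frac{g^2}2=-tg-\frac{g^2}2 .
\]
The integrand vanishes unless $Y>0$, which requires $t\,g(t)<0$. Since $g$ is nondecreasing, it has a single sign on the set where $t\,g(t)<0$. By symmetry, suppose this sign is negative. Where $Y>0$, convexity in $|g|\in[0,\mu]$ then gives $Y=s|g|+g^2/2\le s\mu+\mu^2/2$. As $s$ is standard normal under $Q_g$, the last quantity is distributed as the privacy loss of the Gaussian mechanism. Hence $I(e^\eps)\le\delta_\mu(\eps-\log K)$.\qed

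\section{Excess Empirical Risk}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
\emph{Privacy.} The parameters satisfy $\mu=\eps/(4\sqrt\Lambda)$ and $\kappa\le\eps/(4\sqrt{d\Lambda})=\mu/\sqrt d$. Take $\alpha=1+2\Lambda/\eps\le3\Lambda/\eps$, so that $\alpha\mu^2\le3\eps/16$ and $\Lambda/(\alpha-1)=\eps/2$. It suffices to show that $\rho(\alpha)\le\eps/2$.

If $d\ge\Lambda$, then $(\alpha-1)\kappa\le1/2$, so $K^{\alpha-1}\le2$. The first entry of \eqref{eq:ball} gives $\rho(\alpha)\le\frac32\alpha\mu^2\le9\eps/32$. If $d<\Lambda$, then $d\log K\le d\kappa\le\eps/4$. The second entry gives $\rho(\alpha)\le\alpha\mu^2+\eps/4\le7\eps/16$.

\emph{Utility.} This part is the standard argument \citep{kifer2012,redberg2023}. The perturbed objective is $\lambda$-strongly convex with minimizer $\theta^P$, so
\[
\cL(\theta^P;Z)+\frac\lambda2\|\theta^P\|^2+b^T\theta^P+\frac\lambda2\|\theta^*-\theta^P\|^2\le\cL(\theta^*;Z)+\frac\lambda2\|\theta^*\|^2+b^T\theta^* .
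\]
We have $b^T(\theta^*-\theta^P)-\frac\lambda2\|\theta^*-\theta^P\|^2\le\|b\|^2/(2\lambda)$. Taking expectations,
\[
\E\,\cL(\theta^P;Z)-\cL(\theta^*;Z)\le\frac{d\sigma^2}{2\lambda}+\frac{\lambda D^2}2\le\frac{2LD\sqrt{d\Lambda}}\eps+\frac{2\max\{L,\beta D\}D\sqrt{d\Lambda}}\eps,
\]
which is at most the stated bound.
\end{proof}

\end{document}
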